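\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Halve}{\mathrm{Halve}}

\begin{document}

\title{Federated Finite-Sum Optimization with a Nearly Additive Cost of Robustness to Adaptive Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a subpolynomial factor, how many stochastic gradients are needed for federated finite-sum optimization with convex losses under Byzantine attacks. Resilient methods typically outvote the attackers in every iteration, which multiplies the work by their number, or sample a few workers and assume that the attackers are fixed in advance. We show that neither is necessary. Let $W$ workers hold $J$ samples each, with condition number $\kappa$, and let an omniscient attacker take over almost half of them, choosing its victims after seeing their messages. The proposed nested (Nest-) SAGA attains the order-optimal learning error with $\kappa^{o(1)}(WJ+\sqrt{J\kappa})$ stochastic gradients in the whole network, up to logarithms. The two terms are one pass over the data and one attack-free accelerated run on a single worker, and both are necessary. More generally, we give nearly matching upper and lower bounds for every number of takeovers and every accuracy above the error floor. They rest on a result of independent interest: a smooth strongly convex function can be minimized with $\kappa^{o(1)}(\sqrt\kappa+M)$ gradient queries per bit of accuracy, even if $M$ of the answers are arbitrary.
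\end{abstract}

\section{Introduction}

In federated learning, a master node trains a model on data that remain with the workers. Some workers may be hacked and then send arbitrary messages, a behavior known as a Byzantine attack \cite{Lamport}. The usual defense is to combine the messages by a robust rule, such as Krum \cite{Krum} or the geometric median \cite{Minsker,ChenSuXu}.

Wu, Ling, Chen and Giannakis \cite{Wu} observed that these rules work much better once the stochastic gradient noise is removed. Their Byrd-SAGA applies the geometric median to SAGA gradients \cite{SAGA}, and converges linearly to a neighborhood of the solution whose size does not depend on the variation within a worker's data. Later works improved the rate by other variance reduction techniques \cite{Marina,LSVRG} and by acceleration \cite{Shi,Gaucher}, and identified the smallest attainable neighborhood \cite{Bucket}.

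All these methods outvote the attackers in every iteration. With $B$ attackers, every step is thus carried out more than $2B$ times. Coded schemes pay a similar factor, since recovering each gradient exactly requires $(2B+1)$-fold replication \cite{Draco}, or $(B+1)$-fold replication with interaction and some computation at the master node \cite{Jain}. Random assignment and worker sampling reduce the load \cite{Detox,Malinovsky,Allouah}, but their guarantees assume that the Byzantine set does not depend on the random choices. An attacker who watches the protocol will hack precisely the workers that were chosen. This concern has been raised for coded training \cite{ByzShield}, and such adaptive attackers are a central topic in Byzantine agreement \cite{KingSaia}.

This leads to the following question: \textit{Must the cost of robustness multiply the cost of optimization, or can the two be added?} We show that they can be added, up to a factor $\kappa^{o(1)}$. The reason is that the solution of a smooth convex subproblem can be checked with a single gradient, however long it took to compute. Short computations can then be checked by small committees and long ones by large committees. When the checks are nested, the attacker has to spend hacked workers almost in proportion to the work that it destroys.

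Several existing tools enter the construction. The outer iteration is the accelerated proximal point method \cite{Guler,Catalyst} in its extragradient form \cite{MS}. Its behavior under \emph{bounded} gradient errors has been studied for robust learning in \cite{Jambulapati,Gaucher}, which are technically the closest works; we must also handle answers that are entirely wrong. The workers run SAGA within accelerated stochastic approximation \cite{Lan}, applied to a proximal average \cite{Yu}. Taking the median over small random groups follows \cite{Minsker,Bucket}. Checking and redoing blocks of work is familiar from interactive coding \cite{Schulman}, a budget of lies from binary search \cite{Rivest}, and recursion with subpolynomial overhead from minimax optimization \cite{WangLi}. One of our lower bounds adapts \cite{WS}.

The resulting algorithm, Nest-SAGA, is compared with earlier ones in Table \ref{tab}. It attains the order-optimal learning error against adaptive attackers, and we prove that no algorithm can save more than $\kappa^{o(1)}$ and logarithmic factors. For a fixed Byzantine set, as in \cite{Wu}, our bounds match up to logarithms. To the best of our knowledge, a nearly additive bound against adaptive attackers was not known even for $J=1$.

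\begin{table}[h]
\centering
\caption{Stochastic gradients evaluated in the whole network until each method reaches its error neighborhood, for a constant fraction of attackers. Logarithms are omitted.}
\label{tab}
\begin{tabular}{ll}
\hline
Byrd-SAGA \cite{Wu} & $WJ^2\kappa^2$\\
Byz-VR-MARINA with the best batch size \cite{Marina} & $W(J+J^{2/3}\kappa)$\\
BR-LSVRG, identical data \cite{LSVRG} & $W(J+\sqrt J\kappa+\kappa^2)$\\
Acceleration with full local gradients \cite{Shi,Gaucher} & $WJ\sqrt\kappa$\\
\hline
Nest-SAGA, adaptive attacker (Theorem \ref{thm:main}) & $\kappa^{o(1)}(WJ+\sqrt{J\kappa})$\\
Lower bound, adaptive attacker (Theorem \ref{thm:lower}) & $WJ+\sqrt{J\kappa}$\\
\hline
\end{tabular}
\end{table}

\section{Problem Statement}

We first specify the problem and the attacker. We then explain why worker sampling alone fails, and why smoothness helps.

\subsection{Federated finite-sum optimization under adaptive Byzantine attacks}

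A master node communicates with $W$ workers. An unknown set $\mathcal B$ of them is Byzantine from the start, and $\mathcal H$ denotes the remaining workers. Each $w\in\mathcal H$ holds $J$ losses $f_{w,j}:\mathbb R^p\to\mathbb R$. The goal is to approximate
\begin{align}
x^*=\arg\min_x f(x),\qquad f:=\frac1{|\mathcal H|}\sum_{w\in\mathcal H}f_w,\qquad f_w:=\frac1J\sum_{j=1}^Jf_{w,j}
\end{align}
to within distance $\epsilon$, given $x^0$ and $R\ge\|x^0-x^*\|$. Gradients are denoted by primes. The cost of an algorithm is the total number of stochastic gradients $f'_{w,j}(x)$ that it requests. We write $L$ for the smoothness constant, $\mu$ for the strong convexity constant, $\kappa:=L/\mu$, and $\delta^2$ for the outer variation; see Assumptions \ref{as:1} and \ref{as:2}.

The attacker knows all data, all computations, and all random choices made so far. During the run, it may \emph{take over} up to $M$ workers in $\mathcal H$, at any moments. In particular, it may take over a worker that has just computed a message, and replace that message. Controlled workers behave arbitrarily from then on. At most $B$ workers, including those in $\mathcal B$, are ever controlled. We assume
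\begin{align}
0\le M\le B,\qquad \alpha:=B/W\le 1/2-\gamma
\end{align}
for a fixed $\gamma\in(0,1/4]$. The attacker of \cite{Wu} corresponds to $M=0$, and the fully adaptive one to $M=B$.

\subsection{Sensitivity of worker sampling to takeovers}

If $M=0$, a random committee of logarithmic size has an honest majority with high probability. With takeovers, a committee of size $t$ can be overturned at the price of about $t/2$ workers. A single wrong step can destroy the momentum of an accelerated method. Therefore, checking the final answer and starting over upon failure may require a number of runs proportional to $M/t$. Using committees larger than $2M$ avoids the repetitions, but again multiplies the cost by $M$.

\subsection{Impact of smoothness on verification}

A claimed minimizer of $f(x)+\frac\lambda2\|x-y\|^2$ can be checked by testing whether $f'(x)+\lambda(x-y)$ is small. The test involves one point and does not depend on how that point was found. Decreasing $\lambda$ makes the subproblem more expensive to solve, but not to check. This gives checkpoints at every time scale.

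Without smoothness, a multiplicative cost is unavoidable. The function
$$\tfrac12\|x\|^2-\sum_{i=1}^px_i+p\max\{0,x_1,\dots,x_p\}$$
is minimized at $0$. If $x_k$ is deleted from the maximum, the minimizer becomes the $k$-th unit vector. An oracle that forms its subgradient from the first maximizing entry gives the same answer for both functions, unless that entry is $x_k$. An attacker can pick $k$ at random and conceal the first $M$ such answers, which forces $\Omega(pM)$ queries.

\section{Algorithm Development}

In this section, we first build votes of adjustable strength from SAGA and the geometric median. We then arrange the votes in a hierarchy.

\subsection{Local SAGA with geometric median aggregation}

For a convex $F$ and $\rho>0$, let $F^\rho(y):=\min_xF(x)+\frac\rho2\|x-y\|^2$ be the Moreau envelope. We use the following standard facts. The envelope is convex and has the same minimizers and minimum as $F$. Its gradient is $\rho$-Lipschitz and equals $\rho(y-u)$, where $u$ attains the minimum. In particular, $\|y-u\|$ is at most the distance from $y$ to a minimizer of $F$. If $F$ is $\sigma$-strongly convex, then $F^\rho$ is $\frac{\sigma\rho}{\sigma+\rho}$-strongly convex.

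Set
\begin{align}\label{eq:m}
\omega:=\frac{\gamma^3}{4000},\quad \bar m:=\Big(\frac{40\delta}{\omega\mu\epsilon}\Big)^2,\quad
m:=\begin{cases}1,&\bar m\le1\\ \lceil\bar m/\omega\rceil,&\bar m>1\end{cases},\quad
\ell:=\max\Big\{\mu,\frac L{Jm^2}\Big\}.
\end{align}
The master node minimizes $\varphi:=f^\ell$. This function has minimizer $x^*$, has an $\ell$-Lipschitz gradient, and is $\nu$-strongly convex with $\nu:=\mu/2$. To evaluate $\varphi'(y)=\ell(y-u)$, the master node needs the minimizer $u$ of $F:=f+\frac\ell2\|\cdot-y\|^2$. Let $F_w:=f_w+\frac\ell2\|\cdot-y\|^2$.

A worker is only ever asked to minimize $f_w$ plus a quadratic with Hessian $\sigma I$, where $\sigma\ge\omega L/J$. Let $x_w$ be the minimizer. By \cite{SAGA}, SAGA started at $v$ satisfies
$$E\|x^k-x_w\|^2\le(1+J)\Big(1-\frac{\sigma}{2(\sigma J+L+\sigma)}\Big)^k\|v-x_w\|^2.$$
Thus $O(J\log(2Jm))$ stochastic gradients give a point $\hat x$ with
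\begin{align}\label{eq:saga}
E\|\hat x-x_w\|^2\le(\omega/m^2)^2\|v-x_w\|^2.
\end{align}

A \emph{relay} improves a guess $s$ with $\|s-u\|\le r$. It uses $m$ workers $w_1,\dots,w_m$, drawn independently and uniformly from all $W$ workers. If $m=1$, the worker runs SAGA on $F_{w_1}$ from $s$, and the relay outputs the result. If $m>1$, let $\rho:=\omega\ell m^2$, let $\Pi$ be the projection onto the ball of radius $r$ around $s$, and set $x_0=z_0=s$. For $k=1,\dots,m$, the master node computes
\begin{align}\label{eq:relay}
v_k=\frac{(k-1)x_{k-1}+2z_{k-1}}{k+1},\quad z_k=\Pi\Big(z_{k-1}-\frac k4(v_k-\hat x_k)\Big),\quad x_k=\frac{(k-1)x_{k-1}+2z_k}{k+1}
\end{align}
where worker $w_k$ obtains $\hat x_k$ by running SAGA on $F_{w_k}+\frac\rho2\|\cdot-v_k\|^2$ from $v_k$. The relay outputs $x_m$.

A \emph{ballot of strength $t$}, for an integer $t\ge1$, runs
\begin{align}
n_t:=\big\lceil 8t\gamma^{-2}\ln((W+1)/\zeta_0)\big\rceil
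\end{align}
independent relays in parallel and returns the geometric median of their outputs. The failure probability $\zeta_0$ is fixed in Appendix \ref{app:main}.

A \emph{vote of strength $t$}, written $\Vote(y,t)$, starts from $s=y$ and $r=2R_{-1}$. While $r>\eta/\ell$, it replaces $s$ by the result of a ballot of strength $t$ and halves $r$. It then returns $\ell(y-s)$. The radius $R_{-1}$ and the accuracy $\eta$ are given below. We call a vote \emph{overturned} if its result differs from $\varphi'(y)$ by more than $\eta$.

\subsection{Nested proximal steps with verification}

The procedure $\Halve(x^0,R)$ returns a point within $R/2$ of $x^*$. Its parameters are
\begin{gather}
Q:=\max\{16,\ell/\nu\},\quad D:=\big\lceil\sqrt{\ln Q/\ln\ln Q}\,\big\rceil,\quad \theta:=\tfrac18Q^{-1/(2D)},\quad\theta_\star:=16^{-D}\theta^2,\quad q:=1+\frac1{8\theta^2},\nonumber\\
\eta:=\frac{\nu R}{20},\quad\lambda_i:=\frac{q^{D-i}\nu}{8\theta_\star^2},\quad\tau_i:=\frac{4^i\eta}\theta\qquad(0\le i\le D),\label{eq:par}\\
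P:=\lambda_0/\nu,\quad N:=(2D+5)\ln P,\quad K:=\lceil2N/\theta\rceil,\quad K_\star:=\lceil2N/\theta_\star\rceil,\nonumber\\
t_i:=K^{i+1}\big\lceil(M+1)/K^{D+1}\big\rceil,\quad R_i:=P^{D+1-i}R\qquad(-1\le i\le D).\nonumber
\end{gather}
Level $i$ minimizes $\varphi+\frac{\lambda_i}2\|\cdot-y\|^2$ with at most $K$ calls to level $i-1$. It submits the result to a \emph{closing vote} of strength $t_i=Kt_{i-1}$, and starts a new \emph{attempt} if the residual exceeds $\tau_i$. Since $t_D>M$, the attacker cannot afford to overturn a closing vote of level $D$. The steps are given in Algorithm \ref{alg}.

\begin{algorithm}[t]
\caption{Nest-SAGA}\label{alg}
\begin{algorithmic}
\STATE Repeat $\lceil\log_2(R/\epsilon)\rceil$ times: $x^0\leftarrow\Halve(x^0,R)$ and $R\leftarrow R/2$. Output $x^0$.
\medskip
\STATE \textbf{Procedure} $\Halve(x^0,R)$
\STATE $x\leftarrow x^0$, $z\leftarrow x^0$
\FOR{$k=1,\dots,K_\star$}
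\STATE $v\leftarrow(x+\theta_\star z)/(1+\theta_\star)$;\quad $(x,g)\leftarrow\Prox_D(v)$;\quad $z\leftarrow(1-\theta_\star)z+\theta_\star x-2\theta_\star g/\nu$
\ENDFOR
\STATE Return $x$
\medskip
\STATE \textbf{Procedure} $\Prox_i(y)$
\LOOP
\STATE Begin an attempt with $x\leftarrow y$, $z\leftarrow y$. Abandon it as soon as $x$ or $z$ is farther than $R_{i-1}$ from $x^0$.
\FOR{$k=1,\dots,K$}
\IF{$i=0$}
\STATE $x\leftarrow y-\Vote(x,t_{-1})/\lambda_0$
\ELSE
\STATE $v\leftarrow(x+\theta z)/(1+\theta)$;\quad $(x,g)\leftarrow\Prox_{i-1}(v+(y-v)/q)$
\STATE $h\leftarrow g+\lambda_i(x-y)$;\quad $z\leftarrow(1-\theta)z+\theta x-2\theta h/\lambda_i$
\STATE Leave the for-loop if $\|h\|\le3\tau_{i-1}$
\ENDIF
\ENDFOR
\STATE Closing vote: $g\leftarrow\Vote(x,t_i)$. Return $(x,g)$ if $\|g+\lambda_i(x-y)\|\le\tau_i$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{Remark}\label{rem:static}
If $M=0$, no nesting is needed. We then use $D=0$, $\theta_\star=1/(16\sqrt Q)$, $\tau_0=\eta/\sqrt{\theta_\star}$, $K=\lceil2N\rceil$ and $t_{-1}=t_0=1$, and define $\eta,\lambda_0,P,N,K_\star,R_i$ as in \eqref{eq:par}.
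\end{Remark}

\section{Theoretical Analysis}

We first analyze the hierarchy for an abstract voting oracle. We then derive the complexity of Nest-SAGA and show that it is nearly optimal. All proofs are in the appendices.

\subsection{Importance of nested verification}

A level trusts only the closing votes of the level below. The next lemma shows that this is enough for an accelerated step.

\begin{Lemma}[One verified step]\label{lem:step}
Let $G$ be differentiable and $\sigma$-strongly convex with minimizer $u$. Let $0<\vartheta\le1/8$, $\lambda=\sigma/(8\vartheta^2)$ and $\eta^2\le\vartheta\tau^2$. Given $x$ and $z$, let $v=(x+\vartheta z)/(1+\vartheta)$, and suppose that
$$\|h-G'(x^+)\|\le\eta,\qquad\|h+\lambda(x^+-v)\|\le\tau.$$
Then $z^+=(1-\vartheta)z+\vartheta x^+-2\vartheta h/\sigma$ and $V(x,z):=G(x)-G(u)+\frac\sigma4\|z-u\|^2$ satisfy
\begin{align}\label{eq:step}
V(x^+,z^+)\le\Big(1-\frac\vartheta2\Big)V(x,z)+\frac{5\tau^2-\|h\|^2}{4\lambda}.
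\end{align}
\end{Lemma}

Two features of \eqref{eq:step} matter. The negative term forces some iterate to have $\|h\|\le3\tau$, so the tolerance grows only by a constant factor per level. Moreover, the limiting value of $V$ is at most $20\vartheta\tau^2/\sigma$. A small $\vartheta$ at the top therefore removes the growth accumulated over all levels.

Below, $\Xi$ denotes a factor of the form $\exp(C\sqrt{\ln Q\ln\ln Q})=Q^{o(1)}$ with an absolute constant $C$.

\begin{Theorem}\label{thm:nest}
Let $\varphi$ be any $\nu$-strongly convex function with an $\ell$-Lipschitz gradient and minimizer $x^*$, and let $\|x^0-x^*\|\le R$. Let the votes be answered arbitrarily, subject only to the condition that the strengths of the overturned votes sum to at most $M$. Then $\Halve(x^0,R)$ returns a point within $R/2$ of $x^*$. It calls at most $\Xi\sqrt Q$ votes, all at points within $R_{-1}$ of $x^0$, and their total strength is at most
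\begin{align}
\Xi\,(\sqrt Q+M).
\end{align}
For $M=0$ and the parameters of Remark \ref{rem:static}, $\Xi$ can be replaced by $O(\ln^2Q)$.
\end{Theorem}

Theorem \ref{thm:nest} is deterministic. As an example, consider an exact gradient oracle that may lie $M$ times. The majority of $2t-1$ repeated queries is a vote that takes $t$ lies to overturn. Hence $2\Xi(\sqrt Q+M)\lceil\log_2(R/\epsilon)\rceil$ queries suffice. Protecting every step of an accelerated method would instead take on the order of $M\sqrt Q\log(R/\epsilon)$ queries.

\subsection{Complexity of Nest-SAGA and comparison with a lower bound}

We make the following assumptions on the losses.

\begin{Assumption}[Convexity and smoothness]\label{as:1}
Every $f_{w,j}$ with $w\in\mathcal H$ is convex and has an $L$-Lipschitz gradient. The function $f$ is $\mu$-strongly convex.
\end{Assumption}

\begin{Assumption}[Bounded outer variation]\label{as:2}
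For all $x$, it holds that $\frac1{|\mathcal H|}\sum_{w\in\mathcal H}\|f_w'(x)-f'(x)\|^2\le\delta^2$.
\end{Assumption}

Assumption \ref{as:2} is that of \cite{Wu}. Convexity of the individual losses is assumed in \cite{SAGA,LSVRG} but not in \cite{Wu}; it covers regularized logistic regression. The inner variation may be arbitrarily large, and the local functions need not be strongly convex.

The next lemma shows that the strength of a ballot is a price, paid in takeovers.

\begin{Lemma}[Price of a ballot]\label{lem:ballot}
Under Assumptions \ref{as:1} and \ref{as:2}, suppose that $m\alpha\le1/2-\gamma$, $\|s-u\|\le r$ and $\delta\le\omega\ell r\sqrt m$. Conditionally on the past, the following holds with probability at least $1-\zeta_0$. If fewer than $t$ takeovers occur during a ballot of strength $t$, then its result is within $r/2$ of $u$.
\end{Lemma}

Define
$$H:=1+\frac{\delta^2}{\mu^2\epsilon^2}.$$
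The notation $\tilde O$ hides constants that depend on $\gamma$, and factors that are polylogarithmic in $W,J,\kappa,H,R/\epsilon$ and $1/\zeta$. Since $Q\le16\kappa$, we have $\Xi=\kappa^{o(1)}$.

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, let $0<\epsilon<R$ satisfy $\epsilon\ge C_\gamma\sqrt\alpha\,\delta/\mu$, where $C_\gamma:=120\omega^{-3/2}$. Against every attacker, with probability at least $1-\zeta$, Nest-SAGA outputs a point within $\epsilon$ of $x^*$ and uses
\begin{align}\label{eq:main}
\tilde O\Big(\Xi\,\big[(M+1)HJ+\sqrt{J\kappa}\,\big]\Big)
\end{align}
stochastic gradients, $\tilde O(\Xi[(M+1)H+\sqrt{\kappa/J}])$ messages, and $\tilde O(\Xi[H+\sqrt{\kappa/J}])$ communication rounds. If $M=0$, the factor $\Xi$ can be omitted.
\end{Theorem}

The lower bound applies to every randomized protocol that accesses the data by evaluating the value and gradient of one $f_{w,j}$ at a time. Its communication and aggregation rules are unrestricted.

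\begin{Theorem}\label{thm:lower}
Let $0<\epsilon\le R/6$. Suppose that a protocol is $\epsilon$-accurate with probability at least $0.9$, in every dimension, on every instance satisfying Assumptions \ref{as:1} and \ref{as:2}, and against every attacker. Suppose that it makes at most $T$ evaluations in runs without an attack. Then $\epsilon>\sqrt\alpha\,\delta/(3\mu)$, and for an absolute constant $c_0>0$,
\begin{align}\label{eq:lower}
T\ge c_0\big[(M+1)\min\{H,W\}J+\sqrt{J\kappa}\,\big].
\end{align}
\end{Theorem}

The restriction on $\epsilon$ is the known error floor \cite{Bucket}, which Theorem \ref{thm:main} attains up to a constant. If $B\ge1$, then $H=O(W)$ throughout the range of Theorem \ref{thm:main}. Hence \eqref{eq:main} and \eqref{eq:lower} agree for all $M$, $J$, $\kappa$ and $\epsilon$, up to $\Xi$ and logarithms.

In the same range $(M+1)H\le2W$, so the cost never exceeds $\tilde O(\Xi[WJ+\sqrt{J\kappa}])$. The workers are drawn uniformly, so the expected cost per worker is $\tilde O(\Xi[J+\sqrt{J\kappa}/W])$, compared with $\tilde O(J^2\kappa^2)$ for Byrd-SAGA. There is no conflict with the attack-free bound $\Omega(\sqrt{WJ\kappa})$ of \cite{WS}, which does not restrict the outer variation.

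\subsection{Exact convergence under transient attacks}

Theorem \ref{thm:nest} also covers attacks that can reach every worker, but only a limited number of times. The error floor then disappears, however heterogeneous the data are.

\begin{Corollary}\label{cor}
Let $\mathcal B=\emptyset$ and $n:=WJ$, and impose only Assumption \ref{as:1}. Suppose that the attacker, instead of taking over workers, may adaptively falsify any $M\ge0$ of the evaluations. For every $\epsilon\in(0,R/6]$, a point within $\epsilon$ of $x^*$ can be found with probability $1-\zeta$ using $\tilde O(\kappa^{o(1)}[(M+1)n+\sqrt{n\kappa}])$ stochastic gradients. Every protocol that succeeds with probability $0.9$ needs $\Omega((M+1)n+\sqrt{n\kappa})$ of them.
\end{Corollary}

\section{Conclusions}

This paper showed that Byzantine robustness does not require an honest majority in every iteration. With proximal subproblems verified at all time scales, the cost of resisting an adaptive attacker is nearly additive, and the resulting bound is nearly optimal.

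Some limitations remain. We do not know whether the factor $\Xi$ can be replaced by a polylogarithmic one when $M>0$. The optimality concerns total work, not parallel running time. Nest-SAGA needs bounds on $L,\mu,\delta,R$ and $M$, its constants are large, and we have not tested it numerically. A practical single-loop version and an extension to decentralized networks are natural next steps.

\appendices

\section{Proof of Lemma \ref{lem:step}}

\begin{proof}
Translate so that $u=0$ and $G(u)=0$. Let $a:=\sigma/2=4\lambda\vartheta^2$, $\xi:=h-G'(x^+)$ and $\bar z:=(1-\vartheta)z+\vartheta x^+$. Convexity between $x^+$ and $x$, and strong convexity between $x^+$ and $0$, give
$$G(x^+)\le(1-\vartheta)G(x)+\langle h-\xi,\,x^+-(1-\vartheta)x\rangle-\vartheta a\|x^+\|^2.$$
Direct computation gives
$$x^+-(1-\vartheta)x=\vartheta\bar z+(1-\vartheta^2)(x^+-v),\qquad \frac a2\|z^+\|^2=\frac a2\|\bar z\|^2-\vartheta\langle h,\bar z\rangle+\frac{\|h\|^2}{8\lambda}.$$
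Combining these relations, we obtain
\begin{align}\label{eq:a1}
V(x^+,z^+)\le(1-\vartheta)G(x)-\vartheta a\|x^+\|^2+\frac a2\|\bar z\|^2-\vartheta\langle\xi,\bar z\rangle+(1-\vartheta^2)\langle h-\xi,x^+-v\rangle+\frac{\|h\|^2}{8\lambda}.
\end{align}
Young's inequality and $\eta^2\le\vartheta\tau^2$ yield $-\vartheta\langle\xi,\bar z\rangle\le\frac{\vartheta a}4\|\bar z\|^2+\frac{\tau^2}{4\lambda}$. Convexity of the squared norm yields
$$\Big(1+\frac\vartheta2\Big)\frac a2\|\bar z\|^2\le\Big(1-\frac\vartheta2\Big)\frac a2\|z\|^2+\vartheta a\|x^+\|^2.$$
Finally, with $d:=h+\lambda(x^+-v)$,
$$\lambda\langle h-\xi,x^+-v\rangle=\tfrac12\big(\|d\|^2+\|\xi\|^2-\|h\|^2-\|h-d-\xi\|^2\big)\le\tau^2-\tfrac12\|h\|^2.$$
Substitute the three bounds into \eqref{eq:a1}, and use $G(x)\ge0$ and $\frac{1-\vartheta^2}2-\frac18\ge\frac14$.
\end{proof}

\section{Lemma \ref{lem:attempt} and its proof}

In this appendix and the next, we take $x^0=0$. The parameters \eqref{eq:par} satisfy
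\begin{align}\label{eq:facts}
\lambda_0\ge2\ell,\qquad P\ge2^{20},\qquad 8\eta\le\tau_i\le\lambda_DR,\qquad\eta^2\le\theta\tau_i^2,\qquad\eta^2=\theta_\star\tau_D^2.
\end{align}
The \emph{inputs} of an attempt at level $0$ are its votes of strength $t_{-1}$. The inputs of an attempt at level $i\ge1$ are the closing votes whose results are returned to it by $\Prox_{i-1}$. In both cases, the inputs have strength $t_{i-1}$.

\begin{Lemma}\label{lem:attempt}
In the setting of Theorem \ref{thm:nest}, let $\|y\|\le R_i$. An attempt of $\Prox_i(y)$ succeeds if neither its inputs nor its closing vote are overturned.
\end{Lemma}

\begin{proof}
Let $G:=\varphi+\frac{\lambda_i}2\|\cdot-y\|^2$ have minimizer $u$. Then $\|y-u\|\le\|y-x^*\|\le2R_i$ and $\|u\|\le3R_i$.

Suppose first that $i=0$. Since $u=y-\varphi'(u)/\lambda_0$ and $\ell\le\lambda_0/2$, each step gives $\|x^+-u\|\le\frac12\|x-u\|+\eta/\lambda_0$. After $k$ steps,
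$$\|x-u\|\le2^{1-k}R_0+2\eta/\lambda_0.$$
Hence $\|x\|\le6R_0\le R_{-1}$, and the attempt is not abandoned. Since $2\lambda_0R_0/\eta=40P^{D+2}\le e^N\le2^K$, the last iterate has $\|x-u\|\le3\eta/\lambda_0$, and so $\|G'(x)\|\le4.5\eta$. The closing vote finds a residual of at most $5.5\eta\le\tau_0$.

Now let $i\ge1$. Put $\tau:=\tau_{i-1}$ and $\lambda:=\lambda_{i-1}-\lambda_i=\lambda_i/(8\theta^2)$, so that $\lambda_D\le\lambda\le\lambda_0$. The center $y':=v+(y-v)/q$ satisfies $\lambda_{i-1}y'=\lambda_iy+\lambda v$. Therefore the returned pair $(x^+,g)$ obeys
$$\|h+\lambda(x^+-v)\|=\|g+\lambda_{i-1}(x^+-y')\|\le\tau,\qquad\|h-G'(x^+)\|=\|g-\varphi'(x^+)\|\le\eta.$$
Lemma \ref{lem:step} applies with $\sigma=\lambda_i$ and $\vartheta=\theta$. The gradient of $G$ is $2\lambda_0$-Lipschitz, so the initial value of $V$ satisfies $V_0\le5\lambda_0R_i^2$. Every step with $\|h\|>3\tau$ gives
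\begin{align}\label{eq:drift}
V^+\le(1-\theta/2)V-\tau^2/\lambda
\end{align}
and the step that leaves the loop increases $V$ by at most $5\tau^2/(4\lambda)\le2\lambda_0R^2$. Thus $V\le7\lambda_0R_i^2$ throughout. Both $\|x-u\|^2$ and $\|z-u\|^2$ are then at most $4V/\lambda_i\le28PR_i^2$. It follows that $\|x\|,\|z\|\le(3+6\sqrt P)R_i\le R_{i-1}$, and the attempt is not abandoned.

If all $K$ steps had $\|h\|>3\tau$, then \eqref{eq:drift} would give $0\le e^{-N}V_0-\tau^2/\lambda$. This is impossible, because
$$\lambda V_0/\tau^2\le5\lambda_0^2R_0^2/\eta^2=2000P^{2D+4}<e^N.$$
Hence the loop ends with $\|h\|\le3\tau$. The closing vote differs from the last input by at most $2\eta$, so it finds a residual of at most $3\tau+2\eta\le\tau_i$.
\end{proof}

\section{Proof of Theorem \ref{thm:nest}}

\begin{proof}
\emph{Termination.} If $\Prox_i$ is called with $\|y\|\le R_i$, the abandonment rule ensures that its subcalls have centers of norm at most $R_{i-1}$, and that its votes are at points of norm at most $R_{-1}$. By Lemma \ref{lem:attempt}, every failed attempt at level $i$ has an overturned input or closing vote. This vote has strength at least $t_{i-1}$. Distinct attempts at the same level share no such vote. Consequently,
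\begin{align}\label{eq:fail}
\text{at most }M/t_{i-1}\text{ attempts fail at level }i.
\end{align}
By induction on $i$, every call with $\|y\|\le R_i$ terminates.

\emph{Accuracy.} Since $t_D>M$, no closing vote of level $D$ is overturned. As long as $\|v\|\le R_D$, Lemma \ref{lem:step} therefore applies to the steps of $\Halve$, with $G=\varphi$, $\sigma=\nu$, $\vartheta=\theta_\star$, $\lambda=\lambda_D$ and $\tau=\tau_D$. Starting from $V_0\le\ell R^2$, we obtain
$$V_k\le\Big(1-\frac{\theta_\star}2\Big)^k\ell R^2+\frac2{\theta_\star}\cdot\frac{5\tau_D^2}{4\lambda_D}=\Big(1-\frac{\theta_\star}2\Big)^k\ell R^2+\frac{20\eta^2}\nu.$$
In particular, $V_k\le2\ell R^2$. This gives $\|x\|,\|z\|\le(1+2\sqrt P)R\le R_D$, so the condition on $v$ holds at every step by induction. Since $e^N\ge400\ell/\nu$, we have $V_{K_\star}\le21\eta^2/\nu$. The output thus satisfies $\|x-x^*\|\le\sqrt{42}\,\eta/\nu\le R/2$.

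\emph{Cost.} Let $a_i$ be the number of attempts at level $i$, and $a_{-1}$ the number of inputs at level $0$. Each call contains exactly one successful attempt. There are $K_\star$ calls at level $D$, and at most $Ka_{i+1}$ calls at level $i<D$. With \eqref{eq:fail} and $t_i=Kt_{i-1}$, this gives
$$a_Dt_D\le K_\star t_D+KM,\qquad a_it_i\le a_{i+1}t_{i+1}+KM\quad(0\le i<D),\qquad a_{-1}t_{-1}\le a_0t_0.$$
The losses at different levels therefore add, and do not compound. Since $t_D\le M+1+K^{D+1}$, the total strength is at most
\begin{align}\label{eq:total}
\sum_{i=-1}^Da_it_i\le(D+2)\big[K_\star(M+1+K^{D+1})+(D+1)KM\big].
\end{align}
We have $\ln P=O(\ln Q)$ and $N=O(\ln^2Q)$, and hence
$$K\le K_\star=O(16^DNQ^{1/D}),\qquad K^{D+1}\le(24N)^{D+1}Q^{1/(2D)}\sqrt Q.$$
By the choice of $D$, both $Q^{1/D}$ and $(24N)^{D+1}$ are $\exp(O(\sqrt{\ln Q\ln\ln Q}))$. This proves the bound on the total strength. Every vote has strength at least $t_{-1}\ge\max\{1,(M+1)/K^{D+1}\}$, and dividing \eqref{eq:total} by $t_{-1}$ bounds the number of votes.

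For the parameters of Remark \ref{rem:static}, we have $\lambda_0=32Q\nu\ge2\ell$, $P\ge512$, $\tau_0\ge8\eta$ and $\eta^2=\theta_\star\tau_0^2$. The case $i=0$ of Lemma \ref{lem:attempt} and the accuracy argument hold unchanged. No attempt fails, so there are $K_\star(K+1)=O(\sqrt Q\ln^2Q)$ votes of unit strength.
\end{proof}

\section{Lemma \ref{lem:relay} and its proof}

\begin{Lemma}\label{lem:relay}
Under Assumptions \ref{as:1} and \ref{as:2}, let $\|s-u\|\le r$ and $\delta\le\omega\ell r\sqrt m$. If the workers of a relay are independent, uniform on $\mathcal H$, and follow the protocol, then its output $x$ satisfies $E\|x-u\|^2\le60\omega r^2$.
\end{Lemma}

\begin{proof}
Let $m=1$. The minimizer of $F_w$ is within $\|f_w'(u)-f'(u)\|/\ell$ of $u$, and the root mean square of this distance is at most $\delta/\ell\le\omega r$. By \eqref{eq:saga}, the root mean square error of the relay is at most $\omega r+\omega(r+\omega r)\le3\omega r$, which suffices.

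Let $m>1$. Then $m\ge1/\omega$ and $\rho\ge\ell$. The function $\Psi:=E_wF_w^\rho$ is convex and has a $\rho$-Lipschitz gradient. Fix $v$, and let $\bar x$ and $x_w$ attain the minima defining $F^\rho(v)$ and $F_w^\rho(v)$. The function $F_w+\frac\rho2\|\cdot-v\|^2$ is $\rho$-strongly convex, and its gradient at $\bar x$ is $\xi_w:=f_w'(\bar x)-f'(\bar x)$. Therefore $\|x_w-\bar x\|\le\|\xi_w\|/\rho$, and its value at $\bar x$ exceeds its minimum by at most $\|\xi_w\|^2/(2\rho)$. Since $\bar x$ does not depend on $w$, Assumption \ref{as:2} gives
\begin{align}\label{eq:psi}
F^\rho-\frac{\delta^2}{2\rho}\le\Psi\le F^\rho,\qquad E_w\|\rho(v-x_w)-(F^\rho)'(v)\|^2\le\delta^2.
\end{align}
Thus $\rho(v-x_w)$ is an unbiased estimate of $\Psi'(v)$ with variance at most $\delta^2$.

The points $u,v_k,x_k,z_k$ lie in the ball of radius $r$ around $s$, so $\|(F^\rho)'(v_k)\|\le2\rho r$. Let $g_k:=\rho(v_k-\hat x_k)$ and $d_k:=g_k-\Psi'(v_k)$. By \eqref{eq:saga} and \eqref{eq:psi}, conditionally on the past,
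$$\|Ed_k\|\le b,\qquad E\|d_k\|^2\le(\delta+b)^2,\qquad b:=(\delta+2\rho r)/m^2.$$

With $A_k:=k(k+1)/2$, smoothness and convexity of $\Psi$ give
$$A_k\Psi(x_k)\le A_{k-1}\Psi(x_{k-1})+k\Psi(u)+k\langle g_k-d_k,z_k-u\rangle+\rho\|z_k-z_{k-1}\|^2.$$
The projection in \eqref{eq:relay} and Young's inequality give, respectively,
\begin{align*}
k\langle g_k,z_k-u\rangle&\le2\rho\big(\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|z_k-z_{k-1}\|^2\big),\\
-k\langle d_k,z_k-u\rangle&\le-k\langle d_k,z_{k-1}-u\rangle+\rho\|z_k-z_{k-1}\|^2+k^2\|d_k\|^2/(4\rho).
\end{align*}
Summing over $k$, dividing by $A_m$ and taking expectations, we find
$$E\Psi(x_m)-\Psi(u)\le\frac{4\rho r^2}{m^2}+\frac{m(\delta+b)^2}{4\rho}+2rb\le\frac{11\rho r^2}{m^2}+\frac{3m\delta^2}\rho.$$
The last step uses $(\delta+b)^2\le8\delta^2+8\rho^2r^2/m^4$ and $2rb\le\delta^2/\rho+5\rho r^2/m^2$. The function $F^\rho$ is $(\ell/2)$-strongly convex with minimizer $u$. Together with \eqref{eq:psi}, this yields
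$$E\|x_m-u\|^2\le\frac4\ell\Big(\frac{11\rho r^2}{m^2}+\frac{4m\delta^2}\rho\Big)=44\omega r^2+\frac{16\delta^2}{\omega\ell^2m}\le60\omega r^2$$
as claimed.
\end{proof}

\section{Proof of Lemma \ref{lem:ballot}}

\begin{proof}
Let $\mathcal C\supseteq\mathcal B$ be the set of controlled workers just before the ballot. For the analysis, draw all workers and all SAGA indices of the ballot at once. A relay whose workers lie in $\mathcal H$ then has an \emph{ideal output}, namely its output when they all follow the protocol.

Fix a set $\mathcal S$ of fewer than $t$ workers with $|\mathcal C\cup\mathcal S|\le B$. Call a relay \emph{good for $\mathcal S$} if it avoids $\mathcal C\cup\mathcal S$ and its ideal output is within $\gamma r/4$ of $u$. These events are independent across relays and do not depend on the attacker's actions during the ballot. By Lemma \ref{lem:relay} and Markov's inequality, each has probability at least
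$$1-m\alpha-960\omega/\gamma^2\ge1/2+3\gamma/4.$$
By Hoeffding's inequality, the probability that fewer than $(1+\gamma)n_t/2$ relays are good is at most $e^{-\gamma^2n_t/8}\le(\zeta_0/(W+1))^t$. There are at most $(W+1)^{t-1}$ sets $\mathcal S$. With probability at least $1-\zeta_0$, there are thus at least $(1+\gamma)n_t/2$ good relays for every $\mathcal S$ simultaneously.

On this event, let $\mathcal S$ be the set actually taken over, and $\mathcal G$ the set of relays that are good for it. These relays return their ideal outputs $o_k$. The geometric median $\hat s$ of $n_t$ points satisfies, for any subset $\mathcal G$ containing more than half of them \cite[proof of Lemma 2]{Wu},
$$\|\hat s-u\|\le\frac{2\sum_{k\in\mathcal G}\|o_k-u\|}{2|\mathcal G|-n_t}.$$
The right-hand side is at most $\frac{1+\gamma}\gamma\cdot\frac{\gamma r}4\le\frac r2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

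\begin{proof}
We first check the hypotheses of Lemma \ref{lem:ballot}. If $m=1$, then $m\alpha\le1/2-\gamma$. Otherwise,
$$m\alpha\le\frac{2\bar m\alpha}\omega=\frac{3200\alpha\delta^2}{\omega^3\mu^2\epsilon^2}\le\frac14\le\frac12-\gamma.$$
Every call of $\Halve$ has a radius larger than $\epsilon$. Hence every ballot has $\ell r>\eta>\mu\epsilon/40$, and $m\ge\bar m$ gives $\delta\le\omega\ell r\sqrt m$.

A vote consists of $\lceil\log_2(2\ell R_{-1}/\eta)\rceil=O(\ln^2Q)$ ballots. Let $n_{\max}$ be the product of this number, the bound on the number of votes in Theorem \ref{thm:nest}, and $\lceil\log_2(R/\epsilon)\rceil$. Set $\zeta_0:=\zeta/n_{\max}$. With probability at least $1-\zeta$, the conclusion of Lemma \ref{lem:ballot} holds for each of the first $n_{\max}$ ballots that starts with $\|s-u\|\le r$. We work on this event.

Consider a call of $\Halve$ with $\|x^0-x^*\|\le R$. Each of its votes starts with $\|y-u\|\le\|y-x^*\|\le2R_{-1}$. If the vote has strength $t$ and fewer than $t$ takeovers occur during it, then $\|s-u\|\le r$ is preserved by all its ballots, and the vote is not overturned. Votes take place one after another, so the strengths of the overturned votes sum to at most $M$.

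Theorem \ref{thm:nest} now applies to the successive calls of $\Halve$. To be precise, apply it to the run in which any votes after the first $n_{\max}$ ballots are answered exactly. That run ends before such a vote is needed, so it coincides with the actual run. Its output is within $\epsilon$ of $x^*$.

A vote of strength $t$ takes $\tilde O(tmJ)$ stochastic gradients, $\tilde O(tm)$ messages and $\tilde O(m)$ rounds. By \eqref{eq:m}, we have $m=O(H)$ and $m\sqrt Q=O(H+\sqrt{\kappa/J})$. The three bounds follow from Theorem \ref{thm:nest}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Take $x^0=0$.

\emph{The first term and the error floor.} Let $p=1$, $\bar H:=1+\delta^2/(9\mu^2\epsilon^2)$ and $k:=\lceil W/\bar H\rceil$. In instance $I_0$, all $W$ workers have losses $\frac\mu2x^2$, and $x^*=0$. For instance $I_1$, choose $k$ workers uniformly at random, mark one uniformly random sample at each, and add $-3\mu\epsilon J(W/k)x$ to every marked loss. Then $x^*=3\epsilon$, and the outer variation is $9\mu^2\epsilon^2(W/k-1)\le\delta^2$.

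On $I_1$, the attacker takes over a worker when it first evaluates its marked sample, as long as takeovers remain, and lets it behave as on $I_0$. Couple this run with the attack-free run on $I_0$, using the same random choices. The latter run is independent of the marks, so it evaluates at most $Tk/(WJ)$ marked samples in expectation. The two outputs agree whenever it evaluates at most $M$ of them. If $T\le(M+1)WJ/(2k)$, this has probability at least $1/2$ by Markov's inequality. The output on $I_1$ is then within $\epsilon$ of $0$ with probability at least $0.4$, a contradiction. Since $k/W\le2/\min\{\bar H,W\}$, we obtain
\begin{align}\label{eq:first}
T>\tfrac14(M+1)J\min\{\bar H,W\},\qquad\bar H\ge H/9.
\end{align}
If $\epsilon\le\sqrt\alpha\,\delta/(3\mu)$, then $k\le B$. In that case $I_1$ without an attack is indistinguishable from $I_0$ with the $k$ workers Byzantine from the start, and no protocol succeeds on both.

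\emph{The second term.} If $\kappa<2048J$, the bound $T=\Omega(\sqrt{J\kappa})$ follows from \eqref{eq:first}. Otherwise we use a hidden chain in the style of \cite{WS}, modified to allow queries of any norm. There is no attack, and all workers hold the same losses $f_1,\dots,f_J$.

Let $n:=2\lfloor\sqrt{\kappa/(2048J)}\rfloor$ and $c:=1/(n\kappa)$. Draw a uniformly random orthonormal family $e_1,\dots,e_n\in\mathbb R^p$, and independent uniform labels $\pi_1,\dots,\pi_n\in\{1,\dots,J\}$. Write $\chi_0:=1$, $\chi_i(x):=\langle e_i,x\rangle$ and $\varrho(x):=\sqrt{1+\|x\|^2}$. Define the links $\psi_i$ and the losses by
$$\psi_i:=\max\{0,\chi_{i-1}-\chi_i-c\varrho\},\qquad f_j(x):=\mu\|x\|^2+\frac L{32}\sum_{i:\pi_i=j}\psi_i(x)^2.$$
We have $\psi_i\le2\varrho$ and $0\preceq\varrho''\preceq I/\varrho$. The matrix whose rows are the gradients of $\chi_{i-1}-\chi_i-c\varrho$ has norm at most $2+c\sqrt n\le3$. Hence $f_j'$ is locally Lipschitz, and almost everywhere
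$$\mu I\preceq(2\mu-cnL/8)I\preceq f_j''\preceq(2\mu+9L/16)I\preceq LI.$$
Thus both assumptions hold.

Since $f(\sum_ie_i)=\mu n$, we have $\|x^*\|\le\sqrt n$ and $\sum_i\psi_i(x^*)^2\le32Jn/\kappa$. The latter gives $\sum_i\psi_i(x^*)\le n\sqrt{32J/\kappa}\le1/4$. As $cn\varrho(x^*)\le1/4$, it follows that $\chi_i(x^*)\ge1/2$ for all $i$.

Consider an idealized oracle with a counter $k$, initially $0$. On a query $(j,x)$, it increments $k$ if $k<n$ and $j=\pi_{k+1}$, and then answers using only the links $1,\dots,k$. Call $x$ \emph{blind} if $|\chi_i(x)|\le c\|x\|/2$ for all $i>k$, where $k$ is the counter before the query. Near a blind point, the links $i\ge k+2$ vanish. The idealized and true oracles therefore agree as long as all queries are blind.

In the idealized run, given the past and $e_1,\dots,e_k$, each later $e_i$ is uniform on the unit sphere of the orthogonal complement. By Markov's inequality, a point fails to be blind with probability at most $4n/(c^2(p-n))$. For large $p$, all $T$ queries and the output $\hat x$ are blind with probability at least $0.99$.

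Suppose that $T\le nJ/40$. When the counter reaches $k$, the label $\pi_{k+1}$ is independent of the past, so the next increment comes within $J/10$ queries with probability at most $1/10$. For the counter to reach $n/2$, at least $n/4$ of the first $n/2$ increments must come this quickly. By Markov's inequality, this has probability at most $1/5$.

With probability at least $0.79$, we thus have $|\chi_i(\hat x)|\le c\|\hat x\|/2$ for all $i>n/2$. If $\|\hat x\|\ge2\sqrt n$, then $\|\hat x-x^*\|\ge\sqrt n$. Otherwise these $n/2$ coordinates are at most $1/4$, and $\|\hat x-x^*\|\ge\frac14\sqrt{n/2}>\sqrt n/6$. Replacing $f_j(x)$ by $a^2f_j(x/a)$ with $a=R/\sqrt n$ gives $\|x^*\|\le R$ and an error larger than $R/6\ge\epsilon$, a contradiction. Hence $T>nJ/40=\Omega(\sqrt{J\kappa})$. Together with \eqref{eq:first}, this proves \eqref{eq:lower}.
\end{proof}

\section{Proof of Corollary \ref{cor}}

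\begin{proof}
Run Algorithm \ref{alg} with $\gamma=1/4$, $m=1$ and $\ell=\max\{\mu,L/n\}$. Let a relay be a fresh run of SAGA on all $n$ components of $F$, conducted by the master node and started at $s$. It costs $O(n\log(2n))$ stochastic gradients. By \eqref{eq:saga}, its ideal output is within $\gamma r/4$ of $u$ with probability at least $15/16$. By Hoeffding's inequality, with probability at least $1-\zeta_0$ this holds for at least $7n_t/8$ relays of a ballot.

A falsified evaluation affects only one relay, and $t\le n_t/4$. Fewer than $t$ falsifications therefore leave at least $5n_t/8=(1+\gamma)n_t/2$ accurate relays. The conclusion of Lemma \ref{lem:ballot} thus holds with falsifications in place of takeovers, and the proof of Theorem \ref{thm:main} gives the upper bound.

For the lower bound, use the chain of Appendix \ref{app:lower} with labels ranging over all $WJ$ samples. This gives $\Omega(\sqrt{n\kappa})$ when $\kappa\ge2048n$. Next, add $-3\mu\epsilon nx$ to one uniformly random loss of $I_0$, and let the attacker answer its first $M$ evaluations as on $I_0$. The coupling used for \eqref{eq:first} gives $T>(M+1)n/2$, which also covers the case $\kappa<2048n$.
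\end{proof}

\begin{thebibliography}{99}
\bibitem{Lamport} L. Lamport, R. Shostak, and M. Pease, ``The Byzantine generals problem,'' \emph{ACM Trans. Program. Lang. Syst.}, 1982.
\bibitem{Krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' \emph{NeurIPS}, 2017.
\bibitem{Minsker} S. Minsker, ``Geometric median and robust estimation in Banach spaces,'' \emph{Bernoulli}, 2015.
\bibitem{ChenSuXu} Y. Chen, L. Su, and J. Xu, ``Distributed statistical machine learning in adversarial settings: Byzantine gradient descent,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2017.
\bibitem{Wu} Z. Wu, Q. Ling, T. Chen, and G. B. Giannakis, ``Federated variance-reduced stochastic gradient descent with robustness to Byzantine attacks,'' \emph{IEEE Trans. Signal Process.}, 2020; arXiv:1912.12716.
\bibitem{SAGA} A. Defazio, F. Bach, and S. Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' \emph{NeurIPS}, 2014.
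\bibitem{Marina} E. Gorbunov, S. Horv\'ath, P. Richt\'arik, and G. Gidel, ``Variance reduction is an antidote to Byzantines,'' \emph{ICLR}, 2023; arXiv:2206.00529.
\bibitem{LSVRG} N. Fedin and E. Gorbunov, ``Byzantine-robust loopless stochastic variance-reduced gradient,'' arXiv:2303.04560, 2023.
\bibitem{Shi} Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, ``Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity,'' arXiv:2503.16337, 2025.
\bibitem{Gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329, 2026.
\bibitem{Bucket} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' \emph{ICLR}, 2022.
\bibitem{Draco} L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, ``DRACO: Byzantine-resilient distributed training via redundant gradients,'' \emph{ICML}, 2018.
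\bibitem{Jain} S. Jain, L. Ma{\ss}ny, C. Hofmeister, E. Yaakobi, and R. Bitar, ``Interactive Byzantine-resilient gradient coding for general data assignments,'' arXiv:2401.16915, 2024.
\bibitem{Detox} S. Rajput, H. Wang, Z. Charles, and D. Papailiopoulos, ``DETOX: A redundancy-based framework for faster and more robust gradient aggregation,'' \emph{NeurIPS}, 2019.
\bibitem{Malinovsky} G. Malinovsky, P. Richt\'arik, S. Horv\'ath, and E. Gorbunov, ``Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences,'' \emph{NeurIPS}, 2024; arXiv:2311.14127.
\bibitem{Allouah} Y. Allouah et al., ``Byzantine-robust federated learning: Impact of client subsampling and local updates,'' \emph{ICML}, 2024.
\bibitem{ByzShield} K. Konstantinidis and A. Ramamoorthy, ``ByzShield: An efficient and robust system for distributed training,'' \emph{MLSys}, 2021.
\bibitem{KingSaia} V. King and J. Saia, ``Breaking the $O(n^2)$ bit barrier: Scalable Byzantine agreement with an adaptive adversary,'' \emph{J. ACM}, 2011.
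\bibitem{Guler} O. G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, 1992.
\bibitem{Catalyst} H. Lin, J. Mairal, and Z. Harchaoui, ``A universal catalyst for first-order optimization,'' \emph{NeurIPS}, 2015.
\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter, ``An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{Jambulapati} A. Jambulapati, J. Li, T. Schramm, and K. Tian, ``Robust regression revisited: Acceleration and improved estimation rates,'' \emph{NeurIPS}, 2021.
\bibitem{Lan} G. Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, 2012.
\bibitem{Yu} Y. Yu, ``Better approximation and faster algorithm using the proximal average,'' \emph{NeurIPS}, 2013.
\bibitem{Schulman} L. J. Schulman, ``Communication on noisy channels: A coding theorem for computation,'' \emph{FOCS}, 1992.
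\bibitem{Rivest} R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, ``Coping with errors in binary search procedures,'' \emph{J. Comput. Syst. Sci.}, 1980.
\bibitem{WangLi} Y. Wang and J. Li, ``Improved algorithms for convex-concave minimax optimization,'' \emph{NeurIPS}, 2020.
\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' \emph{NeurIPS}, 2016.
\end{thebibliography}

\end{document}
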